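# Federated Bandit: The Price of Gossiping Blind

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the messages of a federated bandit algorithm can be shortened. In the model of Zhu, Zhu, Liu and Liu, agents seek the arm with the best network-average reward while one random edge is activated per round. Their algorithm `Gossip_UCB` sends a number for each of the $M$ arms. The usual lower bounds for networks count the time needed to cross the graph or the bits that cross a cut. We show that random gossip has a third cost. A sender may not know where its message will go, so short messages about different arms meet at a relay and cannot be averaged.

We construct two graphs of size $\mathrm{poly}(M)$. On each, at a specified horizon, we determine up to polylogarithmic factors the minimax regret of all but an $O(1/M)$ fraction of the agents. On the first, messages of polylogarithmic length multiply the regret of anonymous agents by $M$, although cuts and delays account for only $M^{1/2}$. On the second, the factor is $M^{1/2}$ even with global labels, interactive calls and shared randomness. It falls to $M^{1/3}$ once each agent knows its next partner. The lower bounds hold for arbitrary coding, memory and computation.

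## 1 Introduction

In a federated bandit [1], the value of an arm is the average of the agents' local means, so no agent can find the best arm alone. `Gossip_UCB` solves the problem by letting the endpoints of a random edge average their vectors of $M$ estimates. Its authors ask how the optimal regret depends on the graph. We show that, when messages are short, the answer is not determined by how many bits the graph carries and how quickly it carries them.

**Motivations.** When agents have identical rewards, exchanging arm names already gives effective cooperation [6]. It is therefore natural to hope that the messages of `Gossip_UCB` can be compressed down to whatever the cuts of the graph require. But long messages have a property that is easy to overlook: any two of them can be averaged, wherever they happen to meet. Short messages lose this property, and we prove that no encoding restores it.

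**Examples.** Suppose clinics send brief reports to regional hospitals, and each hospital sends one brief summary to a research consortium. A hospital holding many reports on one treatment can forward their sum. A hospital holding reports on many different treatments has no such summary. Agreeing on a single treatment leaves the others unexamined. Rotating the treatment with the clock fails too, because each hospital's reports are written at scattered times. Assigning a treatment to each hospital works, provided that a clinic knows which hospital will receive its report. Under random gossip it may not.

**Overview of technical challenges.** Arguments based on cuts or delays remain valid when the schedule of calls is announced in advance, so they cannot detect this obstacle. Moreover, the clinics need not report on individual arms. They could all send the same random sketch of their data, and sketches can be added. We show that whatever can be added in this way lies in a subspace of small dimension, and we hide the best arm from that subspace with Gaussian noise. In the remaining directions, a relay's summary is hardly more informative than a single report.

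**Contributions.** For two explicit graphs $G_1,G_2$ and their horizons $T$, we determine the minimax regret of every agent in a *core* containing a $1-O(1/M)$ fraction of the network. Calls are *long* if they carry $M\log_2^2M$ bits or more, and *short* if they carry $\log_2^3M$ bits. With $\tau_1=TM^{-5/2}$ and $\tau_2=TM^{-2}$, every entry below is tight up to powers of $\log M$.

| Calls | Knowledge of the agents | $G_1$ | $G_2$ |
|---|---|---|---|
| long | any of the following | $\tau_1$ | $\tau_2$ |
| short | labels and next partner, or the entire schedule | $\tau_1M^{1/2}$ | $\tau_2M^{1/3}$ |
| short | labels | $\tau_1M^{1/2}$ | $\boldsymbol{\tau_2M^{1/2}}$ |
| short | anonymous, as in [1] | $\boldsymbol{\tau_1M}$ | $\tau_2M^{1/2}$ |

(1) The bold lower bounds are our main result (Theorem 1). They exceed the second row by a polynomial factor, so no argument that survives announcing the schedule can prove them.

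(2) One algorithm, in three variants, attains all entries (Theorem 2). A cut argument gives the remaining lower bounds (Theorem 3).

(3) On instances with small gaps, the separation also holds for the regret averaged over all agents (Remark 2).

### 1.1 Related Works

**Distributed MAB.** The regret bound of [1] has been reduced to the centralized rate plus a network term [2, 3], and lower bounds for several classes of graphs appear in [4]. The adversarial minimax rate is determined in [5], using $M$-dimensional messages. These results do not address the cost of short messages.

**Information propagation and gossiping.** Cut bounds for computation over networks go back at least to [7]. For set disjointness on a fixed network, bounds combining cuts and delays are tight up to logarithms on every topology [8]. Cuts also characterize bandwidth-limited decentralized optimization for a broad class of methods [9]. For spreading data under random gossip, network coding achieves optimal orders without knowing future calls [10]. Closest in spirit to our work is [11], where knowledge of future meetings speeds up aggregation, under the restriction that each node transmits only once. We know of no earlier separation of this kind for bandit regret, or for averaging with unrestricted protocols.

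**Estimation under communication constraints.** Our proof builds on several known ideas. Planting one biased coordinate is from [12]. Bounding the information in a short message through the tails of the score is from [13]. Perturbing along the least informative directions of an average channel is from [14], where it applies to private-coin protocols. Hiding a spike from a linear sketch with Gaussian noise appears in [15]. The new step is to show that the random schedule forces all relays to share the same informative directions.

## 2 Problem Formulation

The $N$ agents are the vertices of a connected graph with edge set $E$. In round $t$, agent $i$ pulls an arm $a_i(t)\in[M]$. Pulling arm $k$ gives it an independent observation in $[0,1]$ with mean $\mu_{i,k}$. Define
$$\mu_k=\frac1N\sum_i\mu_{i,k},\qquad \Delta_k=\max_l\mu_l-\mu_k,\qquad R_i(T)=\sum_{t\le T}\mathbb E\,\Delta_{a_i(t)}.$$

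After the pulls, an independent uniformly random edge $e_t$ is activated. Its endpoints hold a *call* carrying $B$ bits in total. The sequence $(e_t)$ is the *schedule*, and each agent observes only its own calls. There is no other communication. (In [1], neighbors also read each other's counters in every round. We omit that channel because we are counting bits.)

Throughout, $M$ is a sufficiently large power of two, $L=\ln M$, and all constants are absolute. We write $\mathbf 1_k$ for the $k$-th basis vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Knowledge of the Agents

Agents always know the graph, the horizon and the current round. They have unlimited memory, private coins and a shared random string, all independent of the instance and the schedule. We consider three increasingly powerful settings.

- **Anonymous.** All agents run the same program. Each knows its degree and distinguishes its neighbors by local port numbers. The two messages of a call are sent simultaneously, as in [1].
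- **Labeled.** Each agent knows its own position in the graph and that of its partner. A call is an arbitrary interactive protocol of $B$ bits.
- **Lookahead.** In addition, each agent knows the partner of its next call.

### 2.2 Communication Graphs

Let $h\in\{1,2\}$, $q=M^5$ and $p=M^{-13}$. The graph $G_h$ has the following parts.

- The *hubs* are the $M^{15}$ pairs $(s,z)\in\mathbb F_q\times\mathbb F_q^2$. We call $s$ the *class* of the hub.
- The *carriers* are the triples $(z_0,z_1,r)\in\mathbb F_q^2\times\mathbb F_q^2\times[M^{4h}]$. For every $s$, this carrier is adjacent to the hub $(s,z_0+sz_1)$. It uses port $s+z_{1,1}$ for that edge, where $z_{1,1}$ is the first coordinate of $z_1$.
- In $G_1$ the *sources* are the carriers themselves. In $G_2$ every carrier has $M^9$ pendant leaves, and the sources are these leaves.
- The *core* is a clique with $M$ times as many vertices as there are sources. One core vertex $o$, the *gate*, is adjacent to every hub.

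Thus $N=\Theta(M^{25})$ in $G_1$ and $N=\Theta(M^{38})$ in $G_2$. The sources form a fraction $w\in[1/(2M),1/M]$ of the agents. Agents that are neither sources nor in the core form a fraction $O(M^{-10})$. More than half of all edges lie in the core. The horizon is
$$T=\lfloor p|E|\rfloor .$$
Any given list of $r$ edges, with repetitions allowed, is called in $r$ distinct rounds with probability at most $p^r$.

A *route* is a shortest path from a source to the gate, and has $h+1$ edges. Each hub lies on $Mp^{-h}$ routes. So about $M^2$ hubs call the gate, and each hears from order $M$ sources.

A hub is *live* if it calls the gate. The schedule is *clean* if no hub calls the gate twice, and every carrier that calls a live hub has exactly one call with a hub and at most one call with a leaf.

**Lemma 1 (Clean schedules).** *In any fixed window of at most $T$ rounds, the schedule is clean with probability $1-O(1/M)$.*

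*Proof.* There are at most $M^{33}$ carrier–hub edges. By a union bound, the failure probability is at most
$$M^{15}p^2+M^{33}p^2\big(qp+(M^9p)^2\big)=M^{-11}+2M^{-1}.\qquad\square$$

**Lemma 2 (Hubs have representative neighborhoods).** *Let $F$ map carriers to a Euclidean space. Let $\bar F$ be its mean, and $F_{s,z}$ its mean over the carriers adjacent to $(s,z)$. Then*
$$\sum_{s}\operatorname{avg}_z\|F_{s,z}-\bar F\|^2\le\operatorname{avg}\|F-\bar F\|^2 .$$

*Proof.* For a uniformly random carrier, the variables $z_0+sz_1$, $s\in\mathbb F_q$, are uniform and pairwise independent. Their centered functions therefore form mutually orthogonal subspaces. The projection of $F-\bar F$ onto the $s$-th subspace is $F_{s,z_0+sz_1}-\bar F$. Apply Bessel's inequality. $\square$

## 3 Lower Bound for Blind Gossip

An algorithm is *blind* if it is anonymous and runs on $G_1$, or labeled and runs on $G_2$. Fix a blind algorithm with $1\le B\le M$. For a small constant $c>0$, set
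$$\gamma=\frac{c}{B^2L^2},\qquad T'=\lfloor\gamma T\rfloor,\qquad\delta=M^{-1/2}.$$
We show in three steps that the core cannot identify the best arm by round $T'$.

**(1)** Outside one subspace of small dimension, no hub receives much information in any single direction.

**(2)** Consequently, a hub's $B$ bits say little about a shift outside that subspace.

**(3)** Gaussian noise in the instance conceals the part of the shift inside the subspace.

### 3.1 Preliminaries

**Rewards:** Each source $u$ holds a vector $x_u\in\{-1,1\}^M$ and always observes $(1+x_{u,k})/2$ from arm $k$. All other agents always observe $0$. Let $\omega$ consist of the shared string and the private coins of all non-sources.

**Letters:** A route is *delivered* if its edges are called in order, starting at the source, by round $T'$. Its *letter* is the transcript of the first of these calls. Given $\omega$ and a clean schedule, the definition of cleanness yields two facts.

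- **(a)** Distinct delivered routes have distinct sources and distinct carriers. The call that creates a letter is the source's only call and the carrier's first call.
- **(b)** If a hub calls the gate by round $T'$, its state before that call is a function of the letters delivered through it. The core's actions up to round $T'$ are a function of the transcripts of the gate–hub calls.

**Information matrix:** Let $\mathbb E_0$ denote expectation when $x$ is uniform on $\{-1,1\}^M$. For a randomized function $Y$ of $x$, put
$$\hat x=\mathbb E_0[x\mid Y],\qquad\Sigma(Y)=\mathbb E_0[\hat x\hat x^\top].$$

**Lemma 3 (One letter).** *If $Y$ takes at most $2^B$ values, then $0\preceq\Sigma(Y)\preceq I$ and $\operatorname{tr}\Sigma(Y)\le2B$. Moreover, $\mathbb E_0e^{\langle y,\hat x\rangle}\le e^{\|y\|^2/2}$ for all $y\in\mathbb R^M$.*

*Proof.* The first and last claims follow from Jensen's inequality. Pinsker's inequality gives $\mathbb E_0\hat x_k^2\le2I(x_k;Y)$. Since the coordinates are independent, $\sum_kI(x_k;Y)\le I(x;Y)\le B\ln2$. $\square$

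### 3.2 Hard Instances

Let $\psi$ clip a real number to $[-1/2,1/2]$. Since $\psi$ is odd,
$$\nu_\theta(x)=2^{-M}\big(1+\psi(\langle\theta,x\rangle)\big)$$
is a probability distribution for every $\theta\in\mathbb R^M$.

Write $r_\theta(x)=\psi(\langle\theta,x\rangle)-\langle\theta,x\rangle$. If $\|\theta\|^2\le1/(200L)$, Hoeffding's inequality shows that $r_\theta\ne0$ with probability at most $2M^{-25}$ under the uniform law. As $|r_\theta|\le|\langle\theta,x\rangle|$, Cauchy–Schwarz then gives
$$\mathbb E_0\,r_\theta^2\le M^{-12}.\tag{1}$$

Draw $k^*$ uniformly from $[M]$ and, independently, $g\sim\mathcal N(0,I)$. Put
$$\theta^*=\sigma g+\delta\mathbf 1_{k^*},\qquad\sigma=\delta/\sqrt{800L}.$$
Then draw the vectors $x_u$ independently from $\nu_{\theta^*}$.

With probability $1-o(1)$ we have $\|\theta^*\|^2\le1/(200L)$ and $\max_k|\sigma g_k|\le2\sigma\sqrt L<\delta/10$. By (1), each coordinate mean of $\nu_{\theta^*}$ is then within $M^{-6}$ of $\theta^*_k$. There are at least $M^{24}$ sources, so with probability $1-o(1)$ their average $\bar x$ is within $\delta/4$ of $\delta\mathbf 1_{k^*}$ in every coordinate. Since $\mu_k=w(1+\bar x_k)/2$, the event
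$$\mathcal E=\big\{\,w\delta/4\le\mu_{k^*}-\mu_k\le M^{-3/2}\ \text{ for all }k\ne k^*\big\}$$
has probability $1-o(1)$.

### 3.3 Guarantees on the Spread of the Letters

Fix $\omega$. By (a), the rule producing a letter from $x_u$ depends only on the first edge $e$ of the route and the round $t$ in which it is called. Let $\Sigma_{e,t}$ be the information matrix of this rule. In $G_1$ it depends on $e$ only through the source's port, because agents are anonymous and messages are simultaneous. This is the only place where blindness is used.

Let $\bar\Sigma_j$ be the average of $\Sigma_{e,t}$ over all $t\le T'$ and all routes through hub $j$. Let $\bar\Sigma$ be the average of $\bar\Sigma_j$ over hubs. Define $P$ as the orthogonal projection onto the eigenspaces of $\bar\Sigma$ with eigenvalue at most $1/(\gamma M)$. It depends only on the algorithm and $\omega$. By Lemma 3,
$$\operatorname{rank}(I-P)\le2B\gamma M.\tag{2}$$

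**Lemma 4 (Hubs cannot specialize).** *Let $A_j$ be the sum of the information matrices of the letters delivered through hub $j$. With probability $1-O(1/M)$, the schedule is clean and $\|PA_jP\|\le150L$ for every live hub $j$.*

*Proof.*

**Step I: Live hubs are typical.** Call $j$ *typical* if $\|\bar\Sigma_j-\bar\Sigma\|_F\le1/(\gamma M)$. A typical hub satisfies
$$\|P\bar\Sigma_jP\|\le 2/(\gamma M).\tag{3}$$

In $G_1$, the carriers adjacent to $(s,z)$ are $(z-sz_1,z_1,r)$, and they reach it through every port equally often. Hence $\bar\Sigma_j=\bar\Sigma$ for all $j$.

In $G_2$, let $F(a)$ be the average of $\Sigma_{e,t}$ over $t\le T'$ and the leaf edges $e$ of carrier $a$. Lemma 3 gives $\|F(a)\|_F^2\le2B$. Lemma 2 then gives $\operatorname{avg}_j\|\bar\Sigma_j-\bar\Sigma\|_F^2\le2B/q$. Each hub is live with probability at most $p$. So the expected number of live atypical hubs is at most
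$$M^{15}p\cdot 2B\gamma^2M^2/q\le2/M.$$

Now fix a typical hub $j$. We use the matrix Chernoff bound (Property 1 in the Appendix) and $T'/|E|\le\gamma p$.

**Step II: The graph $G_1$.** On a clean schedule,
$$PA_jP\preceq\sum_{t\le T'}\mathbb 1\{e_t\text{ joins a source to }j\}\,P\Sigma_{e_t,t}P .$$
The summands are independent and lie between $0$ and $I$. The mean of the sum is at most $\gamma M\,P\bar\Sigma_jP$, which has norm at most $2$ by (3). So the sum has norm at most $20L$, except with probability $M^{-19}$.

**Step III: The graph $G_2$.** Define
$$W_j=2\gamma M^{-4}\sum_{t\le T'}\ \sum_{\text{carriers }a}\mathbb 1\{e_t=aj\}\,PF(a)P .$$
The hub has $M^{18}$ carriers, so $\mathbb EW_j\preceq2\gamma^2M\,P\bar\Sigma_jP$, which has norm at most $4$. Hence $\|W_j\|\le20L$, except with probability $M^{-19}$.

Condition on all calls that involve any hub, together with their rounds. This fixes $W_j$ and the set $\Gamma_j$ of carriers that call $j$ by round $T'$. The remaining calls are independent and uniform over at least $|E|/2$ edges. On a clean schedule,
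$$PA_jP\preceq\sum_{t\le T'}\mathbb 1\{e_t\text{ joins a leaf to }\Gamma_j\}\,P\Sigma_{e_t,t}P .$$
The conditional mean of the right side is at most
$$\frac{2T'M^9}{|E|}\sum_{a\in\Gamma_j}PF(a)P\preceq W_j .$$
Suppose $\|W_j\|\le20L$. Since $150\ge20e^2$, the right side then has norm at most $150L$, except with probability $M^{-19}$.

A union bound over the $M^{15}$ hubs and Lemma 1 complete the proof. $\square$

### 3.4 Information Bound for a Single Hub

**Lemma 5 (Unaligned letters cannot be summarized).** *Suppose $\|\theta\|+\delta\le(200L)^{-1/2}$. Let $Y_1,\dots,Y_n$, with $n\le M^4$, be letters produced independently from independent samples, and suppose $\|\sum_iP\Sigma(Y_i)P\|\le150L$. Let $Z$ be a function of these letters with at most $2^B$ values. Write $Q$ and $Q_k$ for the laws under which the samples come from $\nu_\theta$ and $\nu_{\theta+\delta P\mathbf 1_k}$. Then*
$$\frac1M\sum_k\chi^2\big(Q_k^Z\,\big\|\,Q^Z\big)=O\!\left(\frac{B^2L^2}{M^2}\right).$$

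*Proof.* Unmarked expectations are under $Q$.

**Step I: Linearizing the likelihood ratio.** Relative to a uniform sample, the density of $Y_i$ under $Q$ is
$$f_i=\mathbb E_0[1+\psi(\langle\theta,x\rangle)\mid Y_i]\in[1/2,3/2].$$
So the likelihood ratio of $Y_i$ between $Q_k$ and $Q$ is $1+\ell_{i,k}$, where
$$\ell_{i,k}=\delta\,\xi_{i,k}+\eta_{i,k},\qquad\xi_i=\frac{P\hat x_i}{f_i},\qquad\eta_{i,k}=\frac{\mathbb E_0[r_{\theta+\delta P\mathbf 1_k}-r_\theta\mid Y_i]}{f_i}.$$
Both $\xi_i$ and $\eta_{i,k}$ have mean zero under $Q$. From $f_i\ge1/2$ and (1),
$$\sum_i\mathbb E\,\xi_i\xi_i^\top\preceq300L\cdot I,\qquad\sum_i\mathbb E\,\eta_{i,k}^2\le8M^{-8}.\tag{4}$$
In particular, $s_k:=\sum_i\mathbb E\ell_{i,k}^2=O(L/M)$.

Put $S=\sum_i\xi_i$ and write
$$\prod_i(1+\ell_{i,k})=1+\delta S_k+\sum_i\eta_{i,k}+\rho_k .$$
Products of the $\ell_{i,k}$ over distinct sets of indices $i$ are orthogonal. Hence $\mathbb E\rho_k^2\le e^{s_k}-1-s_k=O(L^2/M^2)$. The likelihood ratio of $Z$ is the conditional expectation of the product given $Z$. Using $\delta^2=1/M$, we obtain
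$$\frac1M\sum_k\chi^2(Q_k^Z\|Q^Z)\le\frac3{M^2}\,\mathbb E\big\|\mathbb E[S\mid Z]\big\|^2+O(L^2/M^2).\tag{5}$$

**Step II: An exponential moment.** Fix a unit vector $y$. Let $J_i=\langle y,\xi_i\rangle$ and $\lambda=1/(10\sqrt L)$. We have $|J_i|\le2|\langle Py,\hat x_i\rangle|$. So Lemma 3 and $f_i\le3/2$ give $Q(|J_i|>z)\le3e^{-z^2/8}$.

It follows that $Q(\lambda|J_i|>1)\le3M^{-12}$ and $\mathbb E[J_i^4e^{2\lambda|J_i|}]=O(1)$. Splitting according to whether $\lambda|J_i|\le1$ and applying Cauchy–Schwarz,
$$\mathbb Ee^{\lambda J_i}\le1+\frac{\lambda^2}2\mathbb E\big[J_i^2e^{\lambda|J_i|}\big]\le1+\frac{e\lambda^2}2\mathbb EJ_i^2+O(M^{-6}).$$
Multiplying over $i$ and using (4) gives $\ln\mathbb Ee^{\lambda\langle y,S\rangle}\le3e/2+O(M^{-2})\le5$.

**Step III: Conditioning on the message.** Let $\mathcal A$ be an event of positive probability, and take $y$ in the direction of $\mathbb E[S\mid\mathcal A]$. By Step II and Jensen's inequality,
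$$\lambda\big\|\mathbb E[S\mid\mathcal A]\big\|\le5+\ln(1/Q(\mathcal A)).$$
Let $\pi(Z)$ be the probability of the observed value of $Z$. Since $Z$ has at most $2^B$ values, $Q\big(\ln(1/\pi(Z))>B+z\big)\le e^{-z}$. Therefore
$$\mathbb E\big\|\mathbb E[S\mid Z]\big\|^2\le100L\,\mathbb E\big(5+\ln(1/\pi(Z))\big)^2=O(B^2L).$$
Substituting into (5) proves the lemma. $\square$

### 3.5 Regret Lower Bound for Blind Algorithms

**Theorem 1.** *Let $1\le B\le M$. For every blind algorithm and every core agent $i$, there is an instance with all gaps at most $M^{-3/2}$ on which*
$$R_i(T)=\Omega\!\left(\frac{T}{M^{3/2}B^2\ln^2M}\right).$$
*The same bound holds for $\frac1N\sum_iR_i(T)$.*

*Proof.* Use the random instance of Section 3.2. Let $\hat k=a_i(t)$ for a uniformly random $t\le T'$. We show that $\mathbb P(\hat k=k^*)\le1/2$.

Fix $\omega$. The expected number of delivered routes is at most $M^3$. The expected number of gate–hub calls by round $T'$ is at most $\gamma M^2$. So with probability at least $0.9-o(1)$, the schedule satisfies Lemma 4, has at most $M^4$ letters, and has at most $10\gamma M^2$ such calls. Fix such a schedule.

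*Inside the subspace.* Write
$$\theta^*=\theta+\delta P\mathbf 1_{k^*},\qquad\theta=\sigma g+\delta(I-P)\mathbf 1_{k^*}.$$
Given $k^*=k$, Pinsker's inequality puts the law of $\theta$ within total variation $\delta\|(I-P)\mathbf 1_k\|/(2\sigma)$ of $\mathcal N(0,\sigma^2I)$. By (2), the average of this distance over $k$ is at most $20\sqrt{B\gamma L}\le20\sqrt c$.

At this cost we may assume that $\theta\sim\mathcal N(0,\sigma^2I)$ is independent of $k^*$. With probability $1-o(1)$, it then satisfies the hypothesis of Lemma 5. Fix such a $\theta$.

*Outside the subspace.* Let $Z_1,Z_2,\dots$ be the transcripts of the gate–hub calls up to round $T'$. By (a) and (b), the hubs involved are distinct and hold independent sets of letters. Given the earlier transcripts, each $Z_j$ is a function of one hub's letters with at most $2^B$ values. So Lemma 5 applies to each conditional law. The chain rule (Property 2 in the Appendix) and Jensen's inequality give, for the whole sequence of transcripts,
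$$\frac1M\sum_k\mathrm{TV}(Q_k,Q)\le2\sqrt{10\gamma M^2\cdot O(B^2L^2/M^2)}=O(\sqrt c).$$

*Wrapping up.* The law $Q$ does not depend on $k^*$, so under it the guess is correct with probability $1/M$. Altogether,
$$\mathbb P(\hat k=k^*)\le0.1+O(\sqrt c)+o(1)\le1/2$$
for small $c$. Thus $\mathbb P(\hat k\ne k^*,\ \mathcal E)\ge1/3$, and the prior mean of $R_i(T)\mathbb 1_{\mathcal E}$ is at least $w\delta T'/12$. This proves the first claim. Averaging over the core proves the second. $\square$

## 4 `Relay_Average`: Matching the Lower Bounds

We now show that Theorem 1 is tight for short calls, and that knowing the destination of a letter gives polynomially smaller regret.

### 4.1 Algorithm

Initially each agent $i$ pulls each arm $k$ once and rounds the observation, without bias, to a bit $b_{i,k}$. A *report* on arm $k$ is the pair $(k,b_{i,k})$.

A *trial* consists of $h+1$ consecutive stages of $H$ rounds each. Put $v=H/(p|E|)$.

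- In the first stage, sources send reports.
- In $G_2$, carriers forward their reports in the second stage.
- In the last stage, hubs send the gate the number and the sum of their reports, for each arm that they handle and have a report on.

Throughout the trial, each core agent that calls the gate reports on a uniformly random arm. The gate estimates $\mu_k$ as $w$ times the mean source report plus $|\text{core}|/N$ times the mean core report. An empty mean counts as $0$. There are three variants.

- **Long.** Sources report on every arm, and hubs handle every arm. This needs $O(M\log M)$ bits per call.
- **Addressed.** Each arm is assigned its own $q/M$ classes of hubs. A source reports on the arm of the hub its letter will reach. In $G_1$ it reads this off its partner's label. In $G_2$ the carrier requests the arm of its next partner. This needs $O(\log M)$ bits.
- **Blind.** At each call a source reports, with probability $\alpha=\min\{1,1/(Mv^h)\}$, on one uniformly random arm. Hubs handle every arm but keep only their first $\log_2M$ reports. This needs $O(\log^2M)$ bits.

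A carrier in $G_2$ keeps only its first letter of the trial. Long and Blind are anonymous, because each agent's role is determined by its degree and can be attached to its messages. No variant uses shared randomness.

> **Algorithm 1: `Relay_Average`**
>
> 1. Set $U=\lceil TM^{-3}\rceil$. Create the bits $b_{i,k}$ during the first $U$ rounds.
> 2. Run a phase in rounds $U+1,\dots,2U$. Each agent pulls the arm announced to it in the previous phase, or arm 1 if there was none.
>    - In the first half, run $\Theta(L)$ trials with $H=\Theta(U/L)$.
>    - In the second half, the gate floods the core with the arm whose median estimate is largest.
> 3. Double $U$ and return to step 2, stopping at round $T$.

In every phase, $M^{-4}\le v\le1$.

### 4.2 Concentration Bound for the Gate's Estimates

Fix the bits and an arm $k$. Let $\mathcal H$ be the set of hubs handling $k$. For an edge used in stage $l$, let $\pi_l$ be its expected number of calls in that stage, so that $\pi_l=pv$. In the first stage of Blind we count only calls that carry a report on $k$, so there $\pi_1=pv\alpha/M$. Define
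$$C=|\mathcal H|\pi_{h+1},\qquad m=Mp^{-h}\pi_1\cdots\pi_h,\qquad n=Cm .$$

| Variant | $C$ | $m$ | $n$ |
|---|---|---|---|
| Long | $M^2v$ | $Mv^h$ | $M^3v^{h+1}$ |
| Addressed | $Mv$ | $Mv^h$ | $M^2v^{h+1}$ |
| Blind | $M^2v$ | $\min\{v^h,1/M\}$ | $\min\{M^2v^{h+1},Mv\}$ |

In all cases $m\le M$ and $m\le\max\{1,C\}$.

**Lemma 6.** *In one trial, with probability at least $0.9$, the mean source report on arm $k$ is within $O(\min\{1,n^{-1/2}\})$ of the average $\bar b$ of the sources' bits for that arm.*

*Proof.* We may assume that $n$ exceeds a large constant. Then $C\ge\sqrt n$. Let $N^{(l)}_e$ be the number of counted calls on edge $e$ in stage $l$. For a function $\phi$ from sources to $[-1,1]$, define
$$X(\phi)=\sum_{\text{routes }(e^1,\dots,e^{h+1})\text{ through }\mathcal H}\phi(\text{source})\prod_lN^{(l)}_{e^l}.$$

On a clean trial, the gate receives exactly the count $X(1)$ and the sum $X(b_{\cdot,k})$, unless a Blind hub discards a report. For Addressed in $G_2$, this holds because the carrier's next call after receiving such a letter is its only hub call.

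A Blind hub receives $r$ reports through distinct carriers with probability at most $(\alpha Mv^h)^r/r!\le1/r!$. For $r=\log_2M$ this is $o(M^{-15})$. So, by Lemma 1, the gate's mean equals $X(b_{\cdot,k})/X(1)$ with probability $1-o(1)$.

Every carrier has one hub in each class, so $\mathbb EX(\phi)=n\operatorname{avg}\phi$. The count vectors of different stages are independent. The second-moment matrix of stage $l$ is at most $\pi_l^2\mathbf 1\mathbf 1^\top+\pi_lI$ in the positive semidefinite order. Expanding the tensor product of these bounds gives
$$\mathbb EX(\phi)^2\le\sum_{J\subseteq[h+1]}\ \prod_{l\in J}\pi_l\prod_{l\notin J}\pi_l^2\ \sum\phi(u)\phi(u').$$
The inner sum runs over pairs of routes, with sources $u,u'$, whose $l$-th edges agree for all $l\in J$. There are three kinds of terms.

- $J=\varnothing$ contributes $(\mathbb EX(\phi))^2$.
- $J=\{h+1\}$ contributes $nm\operatorname{avg}_{j\in\mathcal H}\bar\phi_j^2$, where $\bar\phi_j$ is the mean of $\phi$ over routes through $j$.
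- Each of the at most six other sets forces the routes to share a carrier. Every unshared edge of the second route then has at most $M^9\le1/\pi_l$ choices. So each such set contributes at most $n$.

For $\phi=b_{\cdot,k}-\bar b$, Lemma 2 gives $\operatorname{avg}_{j\in\mathcal H}\bar\phi_j^2\le M/q$, because $\mathcal H$ consists of at least $q/M$ classes. Hence $\mathbb EX(\phi)^2\le7n$. For $\phi=1$ we get $\operatorname{Var}X(1)\le6n+n^2/C$.

By Chebyshev's inequality, with probability at least $0.95$ we have both $X(1)\ge n/2$ and $|X(b_{\cdot,k}-\bar b)|=O(\sqrt n)$. Taking the ratio proves the lemma. $\square$

### 4.3 Regret Upper Bound for `Relay_Average`

**Theorem 2.** *On $G_h$, for every instance and every core agent $i$,*
$$R_i(T)=O\!\left(\frac{T\ln^2M}{M}\right)\cdot\begin{cases}M^{-3/(h+1)}&\text{for Long},\\ M^{-2/(h+1)}&\text{for Addressed},\\ M^{-1/2}&\text{for Blind}.\end{cases}$$
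*If all gaps are at most $M^{-3/2}$, Addressed also satisfies*
$$\frac1N\sum_iR_i(T)=O\big(TM^{-3/2-1/(h+1)}\ln^2M\big).$$

*Proof.* By Hoeffding's inequality, except with probability $M^{-3}$, the network average of the bits is within $M^{-3}$ of $\mu_k$ for every $k$. Ignoring the agents that are neither sources nor in the core adds an error of $O(M^{-10})$.

In one trial, the number of core reports on a given arm is binomial with mean $\Omega(M^{24}pv)=\Omega(M^7)$. They come from independent uniformly random core agents other than the gate. So their mean has error $O(M^{-3})$ with probability at least $0.9$.

The events used here and in Lemma 6 depend only on the calls and fresh coins of the trial. Given the bits, they are therefore independent across trials. Except with probability $M^{-3}$, all $M$ medians of a phase thus have error
$$O\big(M^{-1}\min\{1,n^{-1/2}\}+M^{-3}\big).$$
The gap of the announced arm has the same order.

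Flooding a core of size $N_0$ takes
$$\sum_{r<N_0}\frac{|E|}{r(N_0-r)}=O(N\log N)$$
rounds in expectation. Half a phase has $\Omega(N^2M^{-16})=\Omega(NM^9)$ rounds. By Markov's inequality, flooding fails with probability at most $M^{-3}$.

Initialization, the first phase, the failures and the $M^{-3}$ errors cost $O(TM^{-3})$ in total. The arm announced in a phase is pulled for $O(LvT)$ rounds, and there are $O(L)$ phases. Since $h+1\ge2$, for every $A>0$,
$$v\min\{1,(Av^{h+1})^{-1/2}\}\le A^{-1/(h+1)}.\tag{6}$$
Taking $A=M^3$ and $A=M^2$ gives the first two bounds. For Blind, combine $A=M^2$ with $v(Mv)^{-1/2}\le M^{-1/2}$.

Now suppose all gaps are at most $M^{-3/2}$. The arm announced by Addressed then has gap
$$O\big(M^{-3/2}\min\{1,(Mv^{h+1})^{-1/2}\}+M^{-3}\big),$$
and we apply (6) with $A=M$. The agents outside the core add only $O(TM^{-5/2})$ to the average. $\square$

### 4.4 Regret Lower Bound for Announced Schedules

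It remains to show that Long and Addressed cannot be improved.

**Theorem 3.** *On $G_h$, suppose the agents are labeled and know the entire schedule in advance. For every $B$, every algorithm and every core agent $i$, some instance has*
$$R_i(T)=\Omega\!\left(\frac TM\left(\frac{\max\{1,M/B\}}{M^3}\right)^{1/(h+1)}\right).$$

*Proof.* Use the rewards of Section 3.1. Draw $k^*$ uniformly, and draw the $x_u$ independently from $2^{-M}(1+x_{k^*}/2)$. With probability $1-o(1)$, every other arm has gap at least $w/8$.

Now define $\gamma$ by $M^3\gamma^{h+1}=c\max\{1,M/B\}$, and let $T'=\lfloor\gamma T\rfloor$. The expected number of letters is at most $c\max\{1,M/B\}$.

Fix $\omega$ and a clean schedule. Facts (a) and (b) still hold. Given the earlier letters, each letter $Y$ is a randomized function of a fresh sample. Its likelihood ratio between $k^*=k$ and uniform samples is $1+\hat x_k/2$. By Lemma 3, its $\chi^2$-divergence averaged over $k$ is
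$$\frac{\operatorname{tr}\Sigma(Y)}{4M}\le\frac14\min\{1,2B/M\}.$$
The expected sum over all letters is at most $c/2$. By Property 2 and Lemma 1, each pull of agent $i$ up to round $T'$ equals $k^*$ with probability at most $\sqrt{2c}+o(1)$. For small $c$, the regret is $\Omega(wT')$. $\square$

**Remark 1.** Theorems 1–3 prove every entry of the table in Section 1. The separation between Theorem 1 and Addressed remains polynomial for $\log_2^3M\le B\le M^{1/4-\varepsilon}$ on $G_1$, and for $\log_2^3M\le B\le M^{1/12-\varepsilon}$ on $G_2$. The lower bounds apply in particular to differentially private algorithms.

**Remark 2.** Consider short calls and the instances whose gaps are at most $M^{-3/2}$. By Theorems 1 and 2, the optimal regret averaged over all agents drops by a factor $\tilde\Omega(M^{1/2})$ on $G_1$ when labels are provided. It drops by a factor $\tilde\Omega(M^{1/3})$ on $G_2$ when lookahead is provided.

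## 5 Conclusion

With short messages, the regret of a federated bandit can be polynomially larger than the cuts and delays of its network explain. Labels remove the excess on one of our graphs. On the other, labels, interaction and shared randomness do not remove it, while knowing one call ahead is as good as knowing the whole schedule, up to logarithms.

The graphs were designed for this purpose, their sizes are not optimized, and the comparison is made at one horizon. The few agents outside the core are called too rarely to learn by that horizon, so we obtain no separation for the worst agent. Whether such a separation exists remains open. Proving one would require controlling information that passes through the same relays many times.

## Appendix: Probabilistic Preliminaries

**Property 1 (Matrix Chernoff bound, from [16, Theorem 1.1]).** *Let $X_t$ be finitely many independent symmetric $M\times M$ random matrices with $0\preceq X_t\preceq I$. If $z>0$ and $z\ge e^2\|\sum_t\mathbb EX_t\|$, then*
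$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|\ge z\Big)\le Me^{-z}.$$

**Property 2 (Chain rule).** *Let $Q'\ll Q$ be laws of a sequence $Z_1,\dots,Z_n$ of finite-valued random variables, and let*
$$\chi=\sum_j\mathbb E_Q\,\chi^2\big(Q'(Z_j\in\cdot\mid Z_{<j})\,\big\|\,Q(Z_j\in\cdot\mid Z_{<j})\big).$$
*Then $\mathrm{TV}(Q',Q)\le2\sqrt\chi$.*

*Proof.* This is a standard stopping argument. Let $\Lambda_j$ be the likelihood ratio of $Z_1,\dots,Z_j$, which is a martingale under $Q$. Let $\tau$ be the first $j$ with $\Lambda_j>2$, or $n$ if there is none. Martingale increments are orthogonal, and $\Lambda_{j-1}\le2$ for $j\le\tau$. Hence $\mathbb E_Q(\Lambda_\tau-1)^2\le4\chi$.

Moreover, $(1-\Lambda_n)_+\le|\Lambda_\tau-1|$, because the right side exceeds $1$ whenever $\tau<n$. Therefore $\mathrm{TV}(Q',Q)=\mathbb E_Q(1-\Lambda_n)_+\le2\sqrt\chi$. $\square$
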